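\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Git}{\mathrm{Git}}
\newcommand{\cN}{\mathcal{N}}

\title{\bf The Gittins Policy Is Within a Constant of Optimal in an M/G/1 Queue with Customer Abandonments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a preemptive single-server queue with Poisson arrivals and general service times, in which every customer abandons at rate $\theta$. Wu, Ayhan and Down asked whether a throughput-optimal policy can be chosen without reference to $\theta$. We show that this is impossible in general, but that the cost of ignoring $\theta$ is bounded by a universal constant. Under the Gittins policy of the queue without abandonments, the mean number of customers is within $11$ of the minimum. Equivalently, the throughput is within $11\theta$ of the maximum. This holds for every arrival rate, abandonment rate and service time distribution, whether service times are known, unknown or partly known. For phase-type service times with observable phases, we also construct a $\theta$-dependent priority rule that is within one customer of optimal.
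\end{abstract}

\section{Introduction}

A caller who hangs up and a request that times out are lost to the server, together with any work already spent on them. How many customers are lost depends on the order of service. Patience is only partly observed, so one would like a scheduling rule that does not require the abandonment rate. This paper determines, up to a universal constant, the worst-case cost of using the best classical rule of this kind in the $M/G/1$ queue.

Without abandonments the scheduling problem is solved. Schrage \cite{Schrage} proved that Shortest-Remaining-Processing-Time (SRPT) is optimal when service times are known. When they are unknown or are revealed in stages, the mean number of customers is minimized by an index rule, the Gittins policy; see Klimov \cite{Klimov}, Gittins et al.\ \cite{GGW}, and Scully and Harchol-Balter \cite{SH}. The proofs rely on the fact that a waiting customer does not change. Abandonments destroy this property.

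Most results for queues with abandonments are therefore asymptotic, and each regime has its own policy. For exponential service times, James et al.\ \cite{JGL} found a priority rule that is asymptotically optimal as the abandonment rates vanish, and Atar et al.\ \cite{AGS} proved the fluid-scale optimality of the $c\mu/\theta$ rule. Ata and Tongarlak \cite{AT} studied a diffusion approximation at critical load. Dong and Ibrahim \cite{DI} showed that SRPT asymptotically maximizes throughput in overloaded many-server systems. Aalto \cite{Aalto} derived Whittle indices for service times with decreasing hazard rate.

Exact results need special service times. Down et al.\ \cite{DKL} and Bhulai et al.\ \cite{BBS} gave conditions under which a priority rule is optimal for exponential customer classes. The closest work to ours is that of Wu, Ayhan and Down \cite{WAD}. For Erlang and hyperexponential service times with observable phases, they proved that Shortest-Remaining-Expected-Processing-Time (SREPT) maximizes throughput at every abandonment rate. They asked whether optimal policies can be determined independently of the abandonment rate for more general service times.

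We study their model with arbitrary service times. Customers arrive at rate $\lambda$, and each abandons at rate $\theta$, whether waiting or in service. If $N^\pi$ is the mean number of customers under a policy $\pi$, then the throughput is $g^\pi=\lambda-\theta N^\pi$. Let $N^*$ and $g^*$ be the optimal values over all non-anticipating preemptive policies. Let $\Git$ denote the ordinary Gittins policy, which depends on neither $\lambda$ nor $\theta$. Our main result, Theorem \ref{T:main}, is that
\[
N^{\Git}\le N^*+11,\qquad\text{or equivalently}\qquad g^{\Git}\ge g^*-11\theta .
\]
There is no condition on the load or on the moments of the service time. The theorem also gives a formula for $N^*$ with bounded error, and we deduce that the abandonment probability under $\Git$ is always at most $23$ times the minimum. For phase-type service times, Theorem \ref{T:phase} gives a new index for which $11$ is replaced by $1$. In the other direction, Theorem \ref{T:neg} gives an example with three phases in which no stationary policy is optimal for two given abandonment rates. It also shows that $11$ cannot be replaced by a number below $1/2$. Thus the question of \cite{WAD} has a negative answer as posed, and a positive answer up to a bounded number of customers. We know of no earlier additive guarantee for this model that is uniform in the load, the abandonment rate and the service time distribution.

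Our starting point is the identity of Scully et al.\ \cite{SGH}, which writes the number of customers as an integral, over index levels, of the work above each level. It is based on a stopping problem that goes back to Whittle \cite{Whittle}. The notion of work that re-enters a level (``recycling'') is also taken from \cite{SGH}. Approximate conservation laws were used for multiserver queues by Glazebrook and Ni\~no-Mora \cite{GN}. Here we compare the work above each level with a storage process that does not depend on the policy. The error at level $\gamma$ is of order $1/\gamma$, which is not integrable, and two new estimates are needed. First, the errors caused by the randomness of abandonments add up over all levels to at most one customer. Second, although the amount of recycled work now depends on the policy, no policy gains more than a constant by avoiding it.

\section{Systems With General Service Times}\label{S:general}

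\subsection{Problem Formulation}

Arrivals form a Poisson process with rate $\lambda>0$, and patience times are exponential with rate $\theta>0$. The server works at unit rate. It may idle, divide its capacity, and preempt without loss of work. A customer has service time $S\in(0,\infty)$, and $X_t$ denotes its observed state after $t<S$ units of service. These service paths are i.i.d.\ and independent of the arrival and patience times. We allow either of two models.
\begin{itemize}
\item[(G)] A customer arrives with an observed label $z$, its service time has an arbitrary distribution $F_z$, and $X_t=(z,t)$. This covers unknown service times (one label), known service times ($S=z$), customer classes, and noisy estimates.
\item[(P)] The process $X$ is an observed Markov chain on finitely many phases, and $S$ is its absorption time. This covers both models of \cite{WAD}.
\end{itemize}
We write $\Prob_x$ and $\E_x$ for a customer started in state $x$, in which case $S$ is the remaining service time. The subscript is omitted for a new arrival.

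A policy may use the whole observed past and independent randomization. We use two standard consequences of non-anticipation (see \cite{Mandelbaum} for the formalism). Given the observed past, the remaining service paths of the customers present are independent, each with the law $\Prob_x$ of its current state. Also, when all other randomness is fixed, the total service $T\le S$ that a customer receives is a stopping time of its own path.

The throughput $g^\pi$ is the upper limit, as $t\to\infty$, of the expected number of completions in $[0,t]$ divided by $t$, starting from an empty system. Let each patience clock run until it rings, even after service is completed. The running clocks form an $M/M/\infty$ queue. Its emptying times divide time into i.i.d.\ cycles of finite mean, and our system is empty at the end of each cycle under every policy. We allow the scheduler to observe these times. Given the past, the expected number of completions in a cycle is at most its supremum over policies for the first cycle. It therefore suffices to consider policies that start afresh in each cycle, and we do so from now on.

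All long-run averages then exist and are ratios of expectations over one cycle. In particular, $g^\pi=\lambda-\theta N^\pi$. We write $\Eb$ and $\Pb$ for averages over customers. The cycles do not depend on the service paths. Hence, under $\Pb$, the path $X$ has the law of a new arrival and $T$ is a randomized stopping time.

Suppose that one customer can be served at a price $\gamma>0$ per unit time and pays $1$ on completion. The best expected profit is
\[
\varphi(x,\gamma)=\sup_{\tau\le S}\{\Prob_x(\tau=S)-\gamma\E_x\tau\},
\]
where $\tau$ ranges over stopping times. The next lemma is essentially known \cite{GGW,SGH}. A proof for our two models is in the Appendix.

\begin{lemma}\label{L:stop}
There are optimal stopping times $\tau_\gamma$, nonincreasing in $\gamma$, with the following properties. Let $w(x,\gamma)=\E_x\tau_\gamma$. Let $R_t(\gamma)$ be the value of $\tau_\gamma$ for the path restarted at $t$, with $R_S(\gamma)=0$.

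(i) We have $\varphi(x,\gamma)=\int_\gamma^\infty w(x,\xi)\dd\xi$ and
\begin{gather}
\int_0^\infty w(x,\xi)\dd\xi=1,\qquad \gamma w(x,\gamma)\le \Prob_x(\tau_\gamma=S)\le1,\label{E:one}\\
\Prob_x(\tau_\gamma<S)=\int_0^\gamma\big(w(x,\xi)-w(x,\gamma)\big)\dd\xi.\label{E:fail}
\end{gather}

(ii) The set $\{t:R_t(\gamma)>0\}$ is a countable union of disjoint intervals $[s,s+R_s(\gamma))$. On the closure of each interval, $t+R_t(\gamma)$ is constant. The left endpoints can be enumerated by stopping times.
\end{lemma}

We call these intervals \emph{$\gamma$-runs}. A run is \emph{recycled} if $s>0$, and a customer is \emph{$\gamma$-active} while its attained service lies in a $\gamma$-run. For $\eta<\gamma$, every $\gamma$-run lies inside an $\eta$-run.

The Gittins index is $\nu(x)=\sup_{\tau>0}\Prob_x(\tau=S)/\E_x\tau$. A customer is $\gamma$-active if its index exceeds $\gamma$, and is not if its index is below $\gamma$. A \emph{Gittins policy} is a policy such that, for every $\gamma>0$,
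\begin{itemize}
\item[(a)] at almost every time when a $\gamma$-active customer is present, the whole capacity goes to $\gamma$-active customers;
\item[(b)] when a customer begins a recycled $\gamma$-run, no other customer is $\gamma$-active.
\end{itemize}
Condition (a) says that the largest index is served, and (b) concerns ties. In model (P), both hold if the server always works on a single customer of largest index. The Appendix constructs such a policy in model (G); for known service times it is SRPT. Neither construction involves $\lambda$ or $\theta$.

Let $R^j(\gamma)$ be the current value of $R_t(\gamma)$ for customer $j$, which the scheduler need not know. Let $W(\gamma)=\sum_jR^j(\gamma)$, summed over the customers present, and let $\Wb(\gamma)$ be its time average. Let $\beta(\gamma)$ be the capacity given to $\gamma$-active customers, with time average $\overline\beta(\gamma)$. By \eqref{E:one}, and because every customer abandons at rate $\theta$,
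\begin{equation}\label{E:wine}
N^\pi=\int_0^\infty\Wb(\gamma)\dd\gamma,\qquad \theta\Wb(\gamma)=\lambda\Eb R_T(\gamma).
\end{equation}
The first formula is the identity of \cite{SGH}.

We next introduce some quantities that do not depend on the policy. Put $\rho(\gamma)=\lambda\E\tau_\gamma$. Define a function $K_\gamma$ on $[0,\infty)$ and a number $I(\gamma)\in(0,1]$ by
\begin{equation}\label{E:K}
K_\gamma(0)=0,\qquad \theta K_\gamma'(b)=1-\lambda\E\int_0^{\tau_\gamma}e^{-bt}\dd t,\qquad
\frac{\theta}{I(\gamma)}=\int_0^\infty e^{-K_\gamma(b)}\dd b .
\end{equation}
The function $K_\gamma$ is convex and $K_\gamma'(b)\uparrow1/\theta$, so the last integral is finite. Let $A_\gamma$ have density $\theta^{-1}I(\gamma)e^{-K_\gamma(b)}$ and be independent of the queue. Define
\[
a(\gamma)=\E A_\gamma,\qquad Z(\gamma)=\frac{\rho(\gamma)-1+I(\gamma)}{\theta},
\]
\[
\Psi_b(y)=\int_0^y(1-e^{-bt})\dd t,\qquad \Phi_\gamma(y)=\E\Psi_{A_\gamma}(y).
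\]
The function $\Phi_\gamma$ is convex, with $\Phi_\gamma(0)=\Phi_\gamma'(0)=0$ and $0\le\Phi_\gamma'\le1$.

To interpret these quantities, replace the abandonments by their mean effect. Then $W(\gamma)$, without recycling, becomes a storage process with input jumps $\tau_\gamma$ and release rate $1+\theta y$ at content $y>0$ (see \cite{HR}). Its probability of being empty is $I(\gamma)$, its mean is $Z(\gamma)$, and $\Phi_\gamma$ solves its Poisson equation. We need only the following analytic facts.

\begin{lemma}\label{L:store}
(i) For all $y\ge0$,
\begin{equation}\label{E:poisson}
\theta y+\lambda\E[\Phi_\gamma(y+\tau_\gamma)-\Phi_\gamma(y)]-(1+\theta y)\Phi_\gamma'(y)=\theta Z(\gamma).
\end{equation}
In particular, $\theta Z(\gamma)=\lambda\E\Phi_\gamma(\tau_\gamma)\ge0$.

(ii) The function $I$ is nondecreasing, $a$ and $Z$ are nonincreasing, and the variables $A_\gamma$ can be coupled so as to be nonincreasing in $\gamma$.

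(iii) $a(\gamma)I(\gamma)\le\theta$.

(iv) If $a(\gamma)\le\gamma/3$, then $a(\gamma)^2I(\gamma)Z(\gamma)\le9\theta/4$.
\end{lemma}

\begin{proof}
We omit $\gamma$ from the notation where it is fixed.

(i) Since $\Phi'(y)=1-\E e^{-Ay}$, the left side of \eqref{E:poisson} equals
\[
\rho-1+\theta\,\E\big[e^{-Ay}(y+K'(A))\big]
=\rho-1+I\int_0^\infty(y+K'(b))e^{-by-K(b)}\dd b=\rho-1+I .
\]

(ii) For $\eta<\gamma$, the function $K_\gamma-K_\eta$ is nonnegative and nondecreasing. Thus $I(\eta)\le I(\gamma)$, and $A_\eta$ dominates $A_\gamma$ in the likelihood ratio order. We couple the variables by their quantiles. The claim for $Z$ follows from the last formula in (i).

(iii) The density of $A$ is log-concave, so its hazard rate is nondecreasing. The hazard rate at $0$ is $I/\theta$, and hence $a\le\theta/I$.

(iv) We may assume that $\E\tau>0$. A variable with nondecreasing hazard rate is smaller in the convex order than an exponential variable with the same mean \cite{BP}. Therefore $\Phi'(t)\ge at/(1+at)$. By the Markov property and the bound $w\le1/\gamma$, we have $\E\int_0^\tau t\dd t=\E\int_0^\tau R_t\dd t\le\E\tau/\gamma<\infty$ and
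\[
\E\int_0^\tau t^2\dd t=\E\int_0^\tau 2tR_t\dd t\le\frac2\gamma\,\E\int_0^\tau t\dd t .
\]
Put $\kappa=K''(0)=(\lambda/\theta)\E\int_0^\tau t\dd t$. Jensen's inequality for the measure $t\,\Prob(\tau>t)\dd t$ gives
\[
Z\ge\frac\lambda\theta\,\E\int_0^\tau\frac{at}{1+at}\dd t\ge\frac{a\kappa}{1+2a/\gamma}\ge\frac35a\kappa .
\]
Since $K'(0)=I/\theta-Z$ and $K''\le\kappa$, we obtain $K(b)\le(I/\theta-Z)b+5Zb^2/(6a)$. Write $p=aI/\theta\in(0,1]$ and $u=aZ$. By Jensen's inequality again,
\[
\frac1p\ge\frac1a\int_0^ae^{-K(b)}\dd b\ge\exp\Big(\frac{u-p}{2}-\frac{5u}{18}\Big)=\exp\Big(\frac{2u}9-\frac p2\Big).
\]
Hence $pu\le\frac92(p^2/2-p\log p)$. The right side increases on $(0,1]$, so $pu\le9/4$.
\end{proof}

\begin{lemma}\label{L:run}
For every state $x$ and all $b,\gamma>0$,
\begin{equation}\label{E:run1}
\gamma\,\E_x\Psi_b(\tau_\gamma)\le1-\E_xe^{-b\tau_\gamma},\qquad
\int_\gamma^\infty\E_x\Psi_b(\tau_\xi)\dd\xi\le1-\E_xe^{-b\tau_\gamma}.
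\end{equation}
Consequently,
\begin{equation}\label{E:run2}
\E_x\Phi_\gamma(\tau_\gamma)\le\frac{a(\gamma)}{a(\gamma)+\gamma}\,w(x,\gamma),\qquad
\int_\gamma^\infty\E_x\Phi_\xi(\tau_\xi)\dd\xi\le a(\gamma)w(x,\gamma).
\end{equation}
\end{lemma}

\begin{proof}
We have $\Psi_b(y)=\int_0^ybe^{-bt}(y-t)\dd t$. For $\xi\ge\gamma$, the Markov property gives
\[
\E_x\Psi_b(\tau_\xi)=\E_x\int_0^{\tau_\xi}be^{-bt}R_t(\xi)\dd t\le\E_x\int_0^{\tau_\gamma}be^{-bt}w(X_t,\xi)\dd t .
\]
Taking $\xi=\gamma$ and using $w\le1/\gamma$ gives the first bound in \eqref{E:run1}. Integrating over $\xi$ and using $\int w\le1$ gives the second.

Since $1-e^{-by}=b(y-\Psi_b(y))$, the first bound reads $\E_x\Psi_b(\tau_\gamma)\le b\,w(x,\gamma)/(b+\gamma)$. We put $b=A_\gamma$ and use concavity in $b$. The last bound follows from \eqref{E:run1}, because $\Phi_\xi\le\Phi_\gamma$ and $1-e^{-by}\le by$.
\end{proof}

\subsection{Near-optimality of the Gittins policy}

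The queue differs from the storage process in two ways. First, abandonments remove work in jumps. We measure this by $D(\gamma)$, the time average of
\[
\sum_j\Big[\Phi_\gamma\big(W(\gamma)-R^j(\gamma)\big)-\Phi_\gamma\big(W(\gamma)\big)+R^j(\gamma)\,\Phi_\gamma'\big(W(\gamma)\big)\Big].
\]
By convexity, $D(\gamma)\ge0$. Second, recycled runs add work. For $\eta\le\gamma$ define
\[
L(\gamma,\eta)=\lambda\,\Eb\sum_{\tau_\eta<s\le T}R_s(\gamma),\qquad
C(\gamma,\eta)=\frac\lambda\theta\,\Eb\sum_{\tau_\eta<s\le T}\Phi_\gamma(R_s(\gamma)).
\]
Here and below, $s$ ranges over the left endpoints of a customer's $\gamma$-runs. No $\gamma$-run begins at $\tau_\eta$. The quantities $L(\gamma):=L(\gamma,\gamma)$ and $C(\gamma):=C(\gamma,\gamma)$ count all the recycled runs that are begun. They are finite, since the total length of these runs is at most $T+R_T(\gamma)$. Balancing the inflow and outflow of $W(\gamma)$ gives
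\begin{equation}\label{E:balance}
\theta\Wb(\gamma)=\rho(\gamma)+L(\gamma)-\overline\beta(\gamma).
\end{equation}

\begin{lemma}\label{L:decomp}
For every policy and every $\gamma>0$,
\[
\Delta(\gamma):=\Wb(\gamma)-Z(\gamma)\ge D(\gamma)+C(\gamma).
\]
Equality holds under a Gittins policy.
\end{lemma}

\begin{proof}
By Lemma \ref{L:stop}(ii), the process $W=W(\gamma)$ has integrable variation over a cycle. It decreases continuously at rate $\beta$. It jumps at arrivals, at abandonments, and when recycled runs begin, but not at completions. The total change of $\Phi(W)$ over a cycle is zero. Arrivals and abandonments have rates $\lambda$ and $\theta$ even if the service paths of the customers present are revealed. Hence the time average of
\[
-\beta\,\Phi'(W)+\lambda\E[\Phi(y+\tau)-\Phi(y)]\big|_{y=W}+\theta\sum_j[\Phi(W-R^j)-\Phi(W)]
\]
is $-\chi$, where $\chi$ is the long-run rate at which recycled runs increase $\Phi(W)$. Substituting \eqref{E:poisson} for the arrival term gives
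\[
\theta\Wb=\theta Z+\theta D+\overline{(1-\beta)\Phi'(W)}+\chi ,
\]
where the bar denotes a time average. The third term on the right is nonnegative, and it vanishes under condition (a). By convexity $\Phi(y+r)-\Phi(y)\ge\Phi(r)$, so $\chi\ge\theta C$. Under condition (b) every recycled run begins with $y=0$, and then $\chi=\theta C$.
\end{proof}

The next lemma bounds the effect of the abandonment jumps at all levels together.

\begin{lemma}\label{L:noise}
For every policy and every $\gamma>0$,
\[
\int_0^\infty D(\xi)\dd\xi\le1,\qquad \gamma D(\gamma)\le1,\qquad \int_\gamma^\infty D(\xi)\dd\xi\le a(\gamma)\Wb(\gamma).
\]
\end{lemma}

\begin{proof}
For $0\le r\le y$,
\[
\Psi_b(y-r)-\Psi_b(y)+r\Psi_b'(y)=e^{-b(y-r)}\int_0^rbte^{-bt}\dd t\le e^{-b(y-r)}\Psi_b(r).
\]
Fix the states $x_j$ of the customers present, and fix a nonincreasing realization of $(A_\gamma)_{\gamma>0}$. Put
\[
\psi_j(\gamma)=\E_{x_j}e^{-A_\gamma\tau_\gamma},\qquad n_j(\gamma)=\E_{x_j}\Psi_{A_\gamma}(\tau_\gamma).
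\]
The remaining service paths are conditionally independent. Thus $D(\gamma)$ is at most the average, over time and over $(A_\gamma)$, of
\[
d(\gamma)=\sum_jn_j(\gamma)\prod_{i\ne j}\psi_i(\gamma).
\]
Dropping the products and using \eqref{E:run2} proves the third claim.

Each $\psi_j$ is nondecreasing with values in $[0,1]$. Since $\Psi_b$ increases with $b$, \eqref{E:run1} gives
\[
\gamma n_j(\gamma)\le1-\psi_j(\gamma),\qquad\int_\gamma^\infty n_j(\xi)\dd\xi\le1-\psi_j(\gamma).
\]
Therefore $\gamma d(\gamma)\le\sum_j(1-\psi_j(\gamma))\prod_{i\ne j}\psi_i(\gamma)\le1$, which proves the second claim.

For the first claim, let $Y_j$ be independent variables in $[0,\infty]$ with $\Prob(Y_j\le\gamma)=\psi_j(\gamma+)$ for $\gamma\ge0$. Let $M_j=\max_{i\ne j}Y_i$, where an empty maximum is $0$. Then
\[
\int_0^\infty d(\gamma)\dd\gamma=\sum_j\E\int_{M_j}^\infty n_j(\gamma)\dd\gamma\le\sum_j\Prob(Y_j>M_j)\le1,
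\]
because the events $\{Y_j>M_j\}$ are disjoint.
\end{proof}

It remains to compare the recycling terms of different policies. We use three levels,
\[
\gamma_1=\inf\{\gamma:a(\gamma)\le\gamma/3\},\qquad
\gamma_2=\gamma_1\vee\inf\{\gamma:\rho(\gamma)\le1\},\qquad
\gamma_3=\gamma_2+a(\gamma_2+).
\]
They are positive and finite, since $a$ is positive and nonincreasing and $\rho(\gamma)\le\lambda/\gamma$. The definitions give
\begin{equation}\label{E:levels}
a(\gamma_1+)\le\frac{\gamma_1}3,\qquad \gamma_3\le\frac43\gamma_2,\qquad a(\gamma_3)\le\gamma_3-\gamma_2\le\frac{\gamma_3}4 .
\end{equation}
For $\gamma>\gamma_3$, let
\[
B(\gamma)=\frac\lambda\theta\,\E\sum_{0<s<\tau_{\gamma_3}}\Phi_\gamma(R_s(\gamma)).
\]
This would be the recycling term if every customer were served until $\tau_{\gamma_3}$. Our approximation to $N^*$ is
\begin{equation}\label{E:N}
\cN=\int_0^\infty Z(\gamma)\dd\gamma+\int_{\gamma_3}^\infty B(\gamma)\dd\gamma .
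\end{equation}
It is computed from $\lambda$, $\theta$ and the service path of a single customer.

\subsubsection{Proof of $N^\pi\ge\cN-1$}

A policy can avoid part of $B$ only by letting $\gamma_3$-active customers abandon. We show that the work between the levels $\gamma_2$ and $\gamma_3$ pays for this saving.

\begin{lemma}\label{L:lower}
Every policy satisfies $N^\pi\ge\cN-1$.
\end{lemma}

\begin{proof}
The value of $\Phi_\gamma$ at the length of a run is the integral of $\Phi_\gamma'(R_t(\gamma))$ over the run. For $\gamma>\gamma_3$ we have $\Phi_\gamma'(y)\le a(\gamma_3)y$. A run that is counted in $B(\gamma)$ but not in $C(\gamma)$ lies in $(T,\tau_{\gamma_3})$. Hence
\[
B(\gamma)\le C(\gamma)+\frac{\lambda a(\gamma_3)}\theta\,\Eb\int_0^\infty\mathbf 1_{\{T\le t<\tau_{\gamma_3}\}}\,w(X_t,\gamma)\dd t .
\]
We integrate over $\gamma$ and use \eqref{E:one}, \eqref{E:wine} and $(\tau_{\gamma_3}-T)^+\le R_T(\gamma_3)$. This gives
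\[
\int_{\gamma_3}^\infty B\le\int_{\gamma_3}^\infty C+a(\gamma_3)\Wb(\gamma_3)\le\int_{\gamma_3}^\infty C+\int_{\gamma_2}^{\gamma_3}\Wb ,
\]
where the last step uses \eqref{E:levels} and the monotonicity of $\Wb$. By Lemma \ref{L:decomp},
\[
N^\pi\ge\int_0^{\gamma_2}Z+\int_{\gamma_2}^{\gamma_3}\Wb+\int_{\gamma_3}^\infty(Z+C)\ge\cN-\int_{\gamma_2}^{\gamma_3}Z .
\]
For $\gamma>\gamma_2$ we have $\rho(\gamma)\le1$, so $a(\gamma)Z(\gamma)\le a(\gamma)I(\gamma)/\theta\le1$. Thus the last integral is at most $a(\gamma_2+)Z(\gamma_2+)\le1$.
\end{proof}

\subsubsection{Proof of $N^{\Git}\le\cN+10$}

We must bound the recycling that is not counted in $\cN$. Define
\[
U(\gamma)=1-\rho(\gamma)+\theta\Wb(\gamma)=I(\gamma)+\theta\Delta(\gamma),\qquad
H(\gamma)=\int_0^\gamma\big(I(\gamma)-I(\xi)\big)\dd\xi .
\]

\begin{lemma}\label{L:rec}
For every policy and all $0<\eta\le\gamma$,
\begin{equation}\label{E:rec}
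\gamma L(\gamma,\eta)\le\int_0^\eta\big(U(\eta)-U(\xi)\big)\dd\xi\le H(\eta)+\theta\eta\Delta(\eta).
\end{equation}
\end{lemma}

\begin{proof}
Let $T'=T+R_T(\eta)$, so that $\tau_\eta\le T'\le S$. Every $\gamma$-run that begins in $(\tau_\eta,T]$ ends by time $T'$. By \eqref{E:one}, given the path up to its beginning, such a run ends at $S$ with probability at least $\gamma$ times its expected length. At most one run ends at $S$. Therefore
\[
\gamma L(\gamma,\eta)\le\lambda\Pb(\tau_\eta<T'=S)=\lambda\Prob(\tau_\eta<S)-\lambda\Pb(T'<S).
\]
We apply \eqref{E:fail} at times $0$ and $T$, and use \eqref{E:wine}. The right side becomes
\[
\int_0^\eta\big(\rho(\xi)-\rho(\eta)\big)\dd\xi-\theta\int_0^\eta\big(\Wb(\xi)-\Wb(\eta)\big)\dd\xi ,
\]
which is the middle expression in \eqref{E:rec}. The second inequality holds because $\Delta(\xi)\ge0$.
\end{proof}

\begin{corollary}\label{C:rec}
Under a Gittins policy,
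\begin{align}
\int_0^{\gamma_1}\Delta(\gamma)\dd\gamma&\le4,\label{E:low}\\
C(\gamma)&\le\frac{a(\gamma)}{\gamma^2}\Big(\frac{H(\gamma)}\theta+\gamma D(\gamma)\Big)\qquad\text{for }\gamma>0,\label{E:mid}\\
C(\gamma,\gamma_3)&\le\frac{a(\gamma)}{\gamma^2}\Big(\frac{H(\gamma_3)}\theta+\frac94\Big)\qquad\text{for }\gamma>\gamma_3.\label{E:high}
\end{align}
\end{corollary}

\begin{proof}
Here $\Delta=D+C$. Also $\theta C\le L$, because $\Phi_\gamma(y)\le y$. Thus the first inequality in \eqref{E:rec}, with $\eta=\gamma$, gives
\[
\theta\int_0^\gamma\Delta\le\int_0^\gamma U\le\gamma\big(U(\gamma)-L(\gamma)\big)\le\gamma I(\gamma)+\theta\gamma D(\gamma).
\]
If $\gamma<\gamma_1$, then $\gamma I(\gamma)\le3a(\gamma)I(\gamma)\le3\theta$. Together with Lemma \ref{L:noise}, this proves \eqref{E:low}.

Next we apply the first bound of \eqref{E:run2} at the beginning of each run, and then use \eqref{E:rec}. For $\eta\le\gamma$,
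\begin{equation}\label{E:Cgen}
(a(\gamma)+\gamma)\,C(\gamma,\eta)\le\frac{a(\gamma)}\theta L(\gamma,\eta)\le\frac{a(\gamma)}\gamma\Big(\frac{H(\eta)}\theta+\eta\Delta(\eta)\Big).
\end{equation}
For $\eta=\gamma$ the term $a(\gamma)C(\gamma)$ cancels, and we obtain \eqref{E:mid}. Since $H(\gamma)\le\gamma I(\gamma)$, \eqref{E:mid} and \eqref{E:levels} give
\[
\gamma_3\Delta(\gamma_3)\le1+\frac{a(\gamma_3)I(\gamma_3)}\theta+\frac{a(\gamma_3)}{\gamma_3}\le\frac94 .
\]
Now \eqref{E:high} follows from \eqref{E:Cgen} with $\eta=\gamma_3$.
\end{proof}

The last estimate concerns only the storage processes. It uses the fact that at overloaded levels $a$ grows much more slowly than $1/I$.

\begin{lemma}\label{L:integral}
\[
\int_{\gamma_1}^\infty\frac{a(\gamma)H(\gamma\wedge\gamma_3)}{\gamma^2}\dd\gamma\le\frac{13}3\,\theta .
\]
\end{lemma}

\begin{proof}
Let $\mathrm dI$ be the Stieltjes measure of $\eta\mapsto I(\eta+)$ on $(0,\infty)$. Then $H(\gamma)\le\int_{(0,\gamma]}\eta\dd I(\eta)$. We insert this bound and split the range of $\eta$ at $\gamma_2$. By Lemma \ref{L:store}(iii) and \eqref{E:levels}, the part with $\eta\ge\gamma_2$ is at most
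\[
\gamma_3\int_{\gamma_2}^\infty\frac{a(\gamma)I(\gamma)}{\gamma^2}\dd\gamma\le\theta\,\frac{\gamma_3}{\gamma_2}\le\frac43\theta .
\]
By Tonelli's theorem and the monotonicity of $a$, the part with $\eta<\gamma_2$ is
\begin{equation}\label{E:over}
\int_{(0,\gamma_2)}\eta\int_{\eta\vee\gamma_1}^\infty\frac{a(\gamma)}{\gamma^2}\dd\gamma\dd I(\eta)\le\int_{(0,\gamma_2)}a\big((\eta\vee\gamma_1)+\big)\dd I(\eta).
\end{equation}
It suffices to bound \eqref{E:over} by $3\theta$. If $\gamma_2=\gamma_1$, it is at most $a(\gamma_1+)I(\gamma_1+)\le\theta$.

Suppose that $\gamma_2>\gamma_1$, and put $I_*=I(\gamma_2-)$. On $(0,\gamma_2)$ we have $\rho>1$, and so $Z\ge I/\theta$. Since $Z$ is nonincreasing, in fact $Z\ge I_*/\theta$ on this interval. Lemma \ref{L:store}(iv) then gives
\[
a(\gamma)\le\frac{3\theta}{2\sqrt{I_*I(\gamma)}}\qquad\text{for }\gamma_1<\gamma<\gamma_2 .
\]
As $I$ is nondecreasing, \eqref{E:over} is at most
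\[
\frac{3\theta}{2\sqrt{I_*}}\int_{(0,\gamma_2)}\frac{\mathrm dI(\eta)}{\sqrt{I(\eta+)}}\le\frac{3\theta}{2\sqrt{I_*}}\int_0^{I_*}\frac{\mathrm du}{\sqrt u}=3\theta. \qedhere
\]
\end{proof}

\begin{corollary}\label{C:upper}
Every Gittins policy satisfies $N^{\Git}\le\cN+10$.
\end{corollary}

\begin{proof}
For $\gamma>\gamma_3$ we have $C(\gamma)\le B(\gamma)+C(\gamma,\gamma_3)$. By \eqref{E:wine}, Lemmas \ref{L:decomp} and \ref{L:noise}, and Corollary \ref{C:rec},
\begin{align*}
N^{\Git}-\cN&\le\int_0^{\gamma_1}\Delta+\int_{\gamma_1}^\infty D+\int_{\gamma_1}^{\gamma_3}C+\int_{\gamma_3}^\infty C(\gamma,\gamma_3)\dd\gamma\\
&\le4+1+\int_{\gamma_1}^\infty\frac{a(\gamma)}{\gamma^2}\Big(\frac{H(\gamma\wedge\gamma_3)}\theta+1\Big)\dd\gamma+\frac54\int_{\gamma_3}^\infty\frac{a(\gamma)}{\gamma^2}\dd\gamma .
\end{align*}
By Lemma \ref{L:integral} and \eqref{E:levels}, this is at most $5+\frac{13}3+\frac13+\frac5{16}<10$.
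\end{proof}

Lemma \ref{L:lower} and Corollary \ref{C:upper} together prove the main result.

\begin{theorem}\label{T:main}
In models (G) and (P), for all $\lambda>0$ and $\theta>0$, every Gittins policy satisfies
\[
\cN-1\le N^*\le N^{\Git}\le\cN+10,
\]
where $\cN$ is given by \eqref{E:N}. In particular, $N^{\Git}\le N^*+11$ and $g^{\Git}\ge g^*-11\theta$.
\end{theorem}

It follows that $N^{\Git}/N^*\to1$ along every sequence of systems with $N^*\to\infty$, however the load, the abandonment rate and the service times vary. For systems with small $N^*$ we have the following relative bound, which is proved in the Appendix.

\begin{corollary}\label{C:ratio}
The abandonment probability $\theta N^{\Git}/\lambda$ is at most $23$ times the minimum abandonment probability.
\end{corollary}

\section{Phase-Type Service Times}\label{S:phase}

Most of the constant in Theorem \ref{T:main} comes from recycling. When $\lambda$ and $\theta$ are known, this cost can be built into the index. We do so in model (P), by adapting the greedy algorithm of Klimov \cite{Klimov} and of Bertsimas and Ni\~no-Mora \cite{BN}.

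Let the phases be $1,\dots,m$. Let $Q=(q_{ij})$ be the subgenerator of $X$, and let $h=-Q\mathbf 1$ be the vector of completion rates. For a set $J$ of phases, let $\tau_J$ be the exit time from $J$, which is $0$ if the initial phase is outside $J$. Define $I(J)$, $A_J$ and $\Phi_J$ as in Section \ref{S:general}, with $\tau_J$ in place of $\tau_\gamma$. For $i\notin J$, put
\[
r_i(J)=\sum_{j\in J}q_{ij}\,\E_j[\tau_J-\Phi_J(\tau_J)]=\sum_{j\in J}q_{ij}\,\E\big[(A_J\,\mathrm{Id}-Q_J)^{-1}\mathbf 1\big]_j ,
\]
where $Q_J$ is the restriction of $Q$ to $J$.

Start with $J_0=\emptyset$ and $c_i^0=h_i$. For $k=1,\dots,m$, let $i_k$ maximize
\[
\frac{c_i^{k-1}}{1+r_i(J_{k-1})}\qquad\text{over }i\notin J_{k-1},
\]
and let $\widehat\nu_{i_k}$ be the maximum. Then set $J_k=J_{k-1}\cup\{i_k\}$ and
\[
c_i^k=c_i^{k-1}+\widehat\nu_{i_k}\big(r_i(J_k)-r_i(J_{k-1})\big)\qquad\text{for }i\notin J_k .
\]
Each step requires only one-dimensional integrals. Let $\widehat\pi$ serve one customer at a time, with preemptive priority to the phases in the order $i_1,\dots,i_m$. Put $J(\gamma)=\{j:\widehat\nu_j\ge\gamma\}$.

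\begin{lemma}\label{L:index}
We have $\widehat\nu_{i_1}\ge\dots\ge\widehat\nu_{i_m}>0$. Moreover, for every phase $i$,
\begin{equation}\label{E:index}
\widehat\nu_i=h_i+\int_{\widehat\nu_i}^\infty r_i(J(\gamma))\dd\gamma,\qquad \int_0^\infty\E_i\tau_{J(\gamma)}\dd\gamma\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For $i\notin J_k$, the inequality $c_i^{k-1}\le\widehat\nu_{i_k}(1+r_i(J_{k-1}))$ gives $c_i^k\le\widehat\nu_{i_k}(1+r_i(J_k))$. Hence the indices are nonincreasing. Summation by parts gives
\[
c_i^k=h_i+\sum_{l<k}(\widehat\nu_{i_l}-\widehat\nu_{i_{l+1}})r_i(J_l)+\widehat\nu_{i_k}r_i(J_k).
\]
Absorption is certain, so for $k<m$ some $i\notin J_k$ has $h_i>0$ or $r_i(J_k)>0$. Positivity follows by induction. Taking $i=i_{k+1}$ in the last display gives the first formula in \eqref{E:index}; for $i=i_1$ it is immediate.

Let $w_i(J)=\E_i\tau_J$. Then $(Qw(J))_i=-1$ for $i\in J$, and $(Qw(J))_i\ge r_i(J)$ for $i\notin J$. Thus $u=\int_0^\infty w(J(\gamma))\dd\gamma$ satisfies
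\[
(Qu)_i\ge-\widehat\nu_i+\int_{\widehat\nu_i}^\infty r_i(J(\gamma))\dd\gamma=-h_i=(Q\mathbf 1)_i .
\]
The matrix $(-Q)^{-1}$ is nonnegative, so $u\le\mathbf 1$.
\end{proof}

\begin{theorem}\label{T:phase}
Let $\widehat g=\int_0^\infty\big(1-I(J(\gamma))\big)\dd\gamma$. In model (P), for all $\lambda>0$ and $\theta>0$,
\[
\widehat g-\theta\le g^{\widehat\pi}\le g^*\le\widehat g .
\]
In particular, $N^{\widehat\pi}\le N^*+1$.
\end{theorem}

\begin{proof}
Lemmas \ref{L:store}--\ref{L:noise} do not use the optimality of $\tau_\gamma$. They use only its monotonicity, the run structure in Lemma \ref{L:stop}(ii), and the inequality $\int w\le1$, which implies $w\le1/\gamma$. By Lemma \ref{L:index}, they therefore apply to the stopping times $\tau_{J(\gamma)}$. The policy $\widehat\pi$ satisfies conditions (a) and (b) for these times.

Let $f_i$ be the long-run fraction of capacity that a policy gives to phase $i$. A recycled $\gamma$-run begins at each transition from $i\notin J(\gamma)$ to $j\in J(\gamma)$, and these transitions occur at rate $f_iq_{ij}$. Hence $L(\gamma)-\theta C(\gamma)=\sum_{i\notin J(\gamma)}f_ir_i(J(\gamma))$. By \eqref{E:balance} and Lemma \ref{L:decomp},
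\[
\sum_{i\in J(\gamma)}f_i-\sum_{i\notin J(\gamma)}f_ir_i(J(\gamma))\le1-I(J(\gamma))-\theta D(\gamma),
\]
with equality for $\widehat\pi$. By \eqref{E:index}, the integral of the left side over $\gamma$ is $\sum_if_ih_i$, which is the throughput. Finally, $0\le\int D\le1$ by Lemma \ref{L:noise}.
\end{proof}

\section{Dependence on the Abandonment Rate}\label{S:neg}

We now show that the error in Theorem \ref{T:main} cannot be removed. A history-dependent policy can estimate $\theta$, so the question of \cite{WAD} concerns stationary policies. In model (P), these divide the capacity as a function of the numbers of customers in each phase.

\begin{theorem}\label{T:neg}
(i) There are a model (P) with three phases and an arrival rate $\lambda$ for which no stationary policy is optimal for both $\theta=1$ and $\theta=3$.

(ii) The supremum of $N^{\Git}-N^*$ over all systems is at least $1/2$.
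\end{theorem}

\begin{proof}
(i) An arrival starts in phase $1$ or $2$ with equal probability. Phase $1$ completes at rate $1$, phase $2$ moves to phase $3$ at rate $3$, and phase $3$ completes at rate $3$. Let $\sigma$ be the state with one customer in phase $1$ and one in phase $2$.

First suppose that there are no arrivals. A lone customer who is served from phase $i$ completes with probability $\ell_i$, where $\ell_1=1/(1+\theta)$, $\ell_3=3/(3+\theta)$ and $\ell_2=\ell_3^2$. With customers in phases $1$ and $3$, the largest expected number of completions is
\[
V=\max\Big\{\frac{1+\ell_3+\theta(\ell_1+\ell_3)}{1+2\theta},\ \frac{3(1+\ell_1)+\theta(\ell_1+\ell_3)}{3+2\theta}\Big\}.
\]
In state $\sigma$, the values of idling, serving phase $1$ and serving phase $2$ until the next transition are
\[
v_0=\frac{\ell_1+\ell_2}2,\qquad v_1=\frac{1+\ell_2+\theta(\ell_1+\ell_2)}{1+2\theta},\qquad v_2=\frac{3V+\theta(\ell_1+\ell_2)}{3+2\theta}.
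\]
This gives the following table.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\theta$&$V$&$v_0$&$v_1$&$v_2$&unique best action\\
\midrule
$1$&$23/20$&$17/32$&$7/8$&$361/400$&serve phase $2$\\
$3$&$2/3$&$1/4$&$11/28$&$7/18$&serve phase $1$\\
\bottomrule
\end{tabular}
\end{center}
Suppose that a stationary policy uses the three actions in proportions $u_0,u_1,u_2$ in state $\sigma$. Its value is at most the average of $v_0,v_1,v_2$ with weights proportional to $2\theta u_0$, $(1+2\theta)u_1$ and $(3+2\theta)u_2$. One of $u_1,u_2$ is at most $1/2$. Hence there is $\delta>0$ such that every stationary policy loses at least $\delta$ from $\sigma$ for one of the two values of $\theta$.

Now let $0<\lambda\le1$. Let $y^\pi$ be the expected number of completions from $\sigma$ until the system empties, minus $g^*$ times the expected emptying time. This time is bounded uniformly in $\pi$ and $\lambda$, by comparison with the $M/M/\infty$ queue, and $g^*\le\lambda$. Thus $y^\pi$ differs from the value of $\pi$ without arrivals by $O(\lambda)$, uniformly in $\pi$. An optimal stationary policy must maximize $y^\pi$. Indeed, each busy period visits $\sigma$ with positive probability. By the renewal reward theorem, switching there to a policy with larger $y$ until the system empties would give a throughput above $g^*$. The claim follows for small $\lambda$.

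(ii) Take $\theta<1$ and two equally likely labels. Label $1$ has $S=1$, and label $2$ has an exponential service time with rate $1-\theta^2$. The Gittins policy gives priority to label $1$ and does not preempt these customers. Each one that enters service completes with probability $e^{-\theta}$ and holds the server for a mean time $(1-e^{-\theta})/\theta$. As $\lambda\to\infty$, the fraction of time with no customer of label $1$ tends to zero, so $g^{\Git}\to\theta/(e^\theta-1)$. Serving only label $2$ gives a throughput that tends to $1-\theta^2$. Therefore
\[
\liminf_{\lambda\to\infty}\,(N^{\Git}-N^*)\ge\frac1\theta\Big(1-\theta^2-\frac\theta{e^\theta-1}\Big),
\]
and the right side tends to $1/2$ as $\theta\to0$.
\end{proof}

The Gittins policy coincides with SREPT in the two models of \cite{WAD}, but SREPT does not satisfy Theorem \ref{T:main} with any constant. To see this, change label $2$ in the last example so that $S$ is $1/10$ or $10$ with equal probability. As $\lambda\to\infty$, SREPT spends almost all of its time on label $1$, and its limiting throughput is at most $1$. Giving $1/10$ units of service to one new customer of label $2$ after another yields a throughput close to $5$ when $\theta$ is small. The mean numbers of customers then differ by about $4/\theta$.

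\section{Concluding Remarks}

The throughput-optimal policy of an $M/G/1$ queue with abandonments depends in general on the abandonment rate. Nevertheless, the classical Gittins policy is within a bounded number of customers of optimal in every such queue. The best constant lies between $1/2$ and $11$, and we have not determined it. Our bounds do not imply the exact optimality results of \cite{WAD}, and they do not characterize the service times for which the gap is zero. The proof uses a common exponential patience distribution, which makes the work above each level decay at the same mean rate. It would be interesting to know whether some policy has a comparable guarantee when the rates depend on the class, or when there are several servers.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{L:stop}}

\begin{proof}
In model (P) the stopping problem has finitely many states. Stopping is optimal when $\nu\le\gamma$, and continuing is optimal when $\nu\ge\gamma$ \cite{GGW}. We let $\tau_\gamma$ be the exit time from $\{\nu\ge\gamma\}$. Monotonicity and (ii) are then immediate.

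In model (G), fix the label, write $\overline F=1-F$, and put
\[
G_\gamma(b)=F(b)-\gamma\int_0^b\overline F(u)\dd u\qquad\text{for }b\in[0,\infty].
\]
Serving from attained service $t$ until $b\wedge S$ earns $(G_\gamma(b)-G_\gamma(t))/\overline F(t)$. The function $G_\gamma$ is right-continuous and upper semicontinuous, so it has a largest maximizer $e_\gamma(t)$ on $[t,\infty]$. We set $R_t(\gamma)=(e_\gamma(t)\wedge S)-t$.

The function $e_\gamma$ is nondecreasing, and it is constant on $[t,e_\gamma(t)]$. It is also right-continuous. Indeed, if $t_n\downarrow t$, the maxima of $G_\gamma$ on $[t_n,\infty]$ tend to its maximum on $[t,\infty]$. Hence $\lim e_\gamma(t_n)$ is a maximizer on $[t,\infty]$ and cannot exceed $e_\gamma(t)$. These facts give (ii), with left endpoints that are deterministic given the label.

If $b$ maximizes $G_\eta$ on $[t,\infty]$ and $\gamma>\eta$, then
\begin{equation}\label{E:strict}
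G_\gamma(b')-G_\gamma(b)\le-(\gamma-\eta)\int_b^{b'}\overline F(u)\dd u\qquad\text{for }b'>b .
\end{equation}
The right side is negative if $\overline F(b)>0$. If $\overline F(b)=0$, then $e_\eta(t)=\infty$. Thus $e_\gamma(t)\le e_\eta(t)$.

In both models, $\varphi(x,\cdot)$ is convex and has subgradient $-w(x,\gamma)$ at $\gamma$. Since $\varphi\ge0$, we have $\gamma w\le\Prob_x(\tau_\gamma=S)$. Since $S<\infty$, we have $\varphi(x,0+)=1$. For every $\epsilon>0$, Markov's inequality gives $\varphi(x,\gamma)\le\Prob_x(S\le\epsilon)+1/(\gamma\epsilon)$, so $\varphi(x,\infty)=0$. This proves the integral formula for $\varphi$ and \eqref{E:one}. Formula \eqref{E:fail} follows from $1-\varphi(x,\gamma)=\Prob_x(\tau_\gamma<S)+\gamma w(x,\gamma)$.
\end{proof}

\noindent\textbf{Construction of a Gittins policy in model (G)}

\medskip
At each arrival or departure, let $t_j$ be the attained service of customer $j$. Let $b_j(\eta)=e_\eta(t_j)$, computed for the label of $j$. This function is nonincreasing, and it tends to $t_j$ as $\eta\to\infty$ because $w\le1/\eta$. By upper semicontinuity and the continuity of $\varphi(x,\cdot)$, its one-sided limits at $\eta$ maximize $G_\eta$ on $[t_j,\infty]$. In particular, $b_j(\eta-)=b_j(\eta)$.

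Until the next arrival or departure, the server works at full rate and lowers $\eta$ from $\infty$, keeping the attained service of each customer $j$ equal to $b_j(\eta)$. At a level where some of these functions jump, it serves the customers concerned from $b_j(\eta+)$ to $b_j(\eta)$ one at a time, in order of arrival. Since $\varphi(x,0+)=1$, almost surely a customer arrives or leaves before $\eta$ reaches $0$.

Fix $\gamma$. While $\eta\ge\gamma$, the attained service of customer $j$ stays in $[t_j,e_\gamma(t_j)]$. Hence only $\gamma$-active customers are served, and no recycled $\gamma$-run begins. While $\eta<\gamma$, every customer that is not strictly inside a jump is at a maximizer of $G_\eta$. By \eqref{E:strict}, such a customer is not $\gamma$-active. At most one customer is strictly inside a jump, and it receives the whole capacity. Thus conditions (a) and (b) hold.

\bigskip
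\noindent\textbf{Proof of Corollary \ref{C:ratio}}

\begin{proof}
If $N^*\ge1/2$, Theorem \ref{T:main} gives $N^{\Git}\le23N^*$. Suppose that $N^*<1/2$, and put $\eta=3\theta$. Let $\zeta$ be a patience time. Every customer stays for at least $S\wedge\zeta$, so $N^*\ge\lambda\E(S\wedge\zeta)$. We use $S\wedge\zeta$ as a randomized stopping time and note that $\Prob(\zeta<S)=\theta\E(S\wedge\zeta)$. This gives
\[
\eta\rho(\eta)\le\int_0^\eta\rho=\lambda\big(1-\E\varphi(X_0,\eta)\big)\le(\theta+\eta)\lambda\E(S\wedge\zeta)\le4\theta N^* .
\]
Hence $I(\eta)\ge1-\rho(\eta)\ge1/3$, and so $a(\eta)\le\eta$. By \eqref{E:rec} and \eqref{E:balance}, $\int_0^\eta U\le\eta(1-\overline\beta(\eta))\le\eta$. Therefore, under a Gittins policy,
\[
\eta\Wb(\eta)\le\int_0^\eta\Wb\le\frac1\theta\int_0^\eta\rho\le4N^* .
\]

For $\gamma>\eta$, Lemma \ref{L:decomp} and \eqref{E:mid} give
\[
\Wb(\gamma)\le Z(\gamma)+2D(\gamma)+\frac{\eta H(\gamma)}{\theta\gamma^2}.
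\]
By Lemma \ref{L:store}(i) and \eqref{E:run2}, $\int_\eta^\infty Z\le a(\eta)\rho(\eta)/\theta\le4N^*$. By Lemma \ref{L:noise}, $\int_\eta^\infty D\le\eta\Wb(\eta)\le4N^*$. Finally, $H(\gamma)/\gamma^2$ is the derivative of $\gamma^{-1}\int_0^\gamma I$, so
\[
\frac\eta\theta\int_\eta^\infty\frac{H(\gamma)}{\gamma^2}\dd\gamma\le\frac1\theta\int_0^\eta(1-I)\le\frac1\theta\int_0^\eta\rho\le4N^* .
\]
Adding these bounds gives $N^{\Git}\le20N^*$.
\end{proof}

\end{document}
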